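\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Bispectrum Recovery for\\ Multi-reference Alignment with Dilations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dilation multi-reference alignment (MRA), one observes $M$ copies of a hidden signal, each randomly translated, randomly rescaled, and buried in white noise of level $\sigma$. Yin, Little and Hirn estimated the bispectrum of the signal on a bounded frequency domain with mean squared error $O(M^{-2/3})$. We determine the optimal error on the entire frequency plane. For signals of Sobolev smoothness $s>0$ it is of exact order $M^{-\rho(s)}$, where $\rho(s)=\min\{\frac{2s}{2s+1},\frac{4s+1}{4s+4}\}$, with no logarithmic factors. The rate is attained by an explicit estimator which does not use $s$, and whose error on every bounded domain is $O(M^{-1})$. In high noise the optimal error is $(\sigma^6/M)^{\rho(s)}$ up to a factor $\sigma^{o(1)}$. Lastly, if the signal has nonzero integral, the same rates are attained without knowing the dilation variance.
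\end{abstract}

\section{Introduction to Dilation MRA}

Multi-reference alignment (MRA) asks for an estimate of a signal from noisy copies of it which have undergone unknown translations. It is a standard test problem for cryo-electron microscopy. When the noise is weak, the copies can be aligned and averaged \cite{BCSZ}. When it is strong, one averages translation invariant features instead. The most important of these is the bispectrum, which retains the Fourier phases \cite{BBMZS}. For cyclic translations, optimal rates and the role of the quantity $\sigma^6/M$ are studied in \cite{BNR,DFZ,PWBRS}.

Physical objects vary in size as well as position. This leads to the following model, which is Model 2 of \cite{HL2,YLH}. Throughout, $I=[-\frac12,\frac12]$.

\begin{model}[Noisy dilation MRA]\label{model}
For a real-valued $f\in L^2(\R)$, the data are
$$y_j(x)=f\big((1-\tau_j)^{-1}(x-t_j)\big)+\varepsilon_j(x)=:f_j(x)+\varepsilon_j(x),\qquad 1\le j\le M,$$
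under the following conditions.
\begin{enumerate}[(i)]
\item Each $f_j$ is supported in $I$.
\item The pairs $(t_j,\tau_j)$ are independent copies of a pair $(t,\tau)$.
\item $\tau$ is uniformly distributed with mean zero and variance $\eta^2\in(0,\frac1{12}]$.
\item The $\varepsilon_j$ are Gaussian white noises on $I$ with variance $\sigma^2$, independent of each other and of the pairs $(t_j,\tau_j)$.
\end{enumerate}
\end{model}

Dilations bias the averaged invariants. Hirn and Little reduced this bias for wavelet invariants \cite{HL1} and then removed it for the power spectrum \cite{HL2}. The work closest to ours is that of Yin, Little and Hirn \cite{YLH}, who removed it for the bispectrum $Bf$. Their main result \cite[Theorem 3]{YLH} concerns an estimator smoothed at bandwidth $L$. Under regularity and decay conditions on $Bf$, and for known $\eta$ and $\sigma$, it bounds the mean squared error (MSE) on a bounded domain $\Omega$ by
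\begin{equation}\label{eq:YLH}
C_{f,\Omega}\Big(\frac{\eta^2}{M}+L^4+\frac{\sigma^2\vee\sigma^6}{L^2M}\Big).
\end{equation}
For $\sigma\ge1$ the best bandwidth gives $(\sigma^6/M)^{2/3}$. Later work on compactly supported signals gives recovery guarantees from second moments \cite{ALSS} and from the bispectrum \cite{LSSY}, in models without dilations.

A nonzero signal of compact support is never bandlimited, so \eqref{eq:YLH} always leaves out part of the bispectrum. That part consists of the high frequencies, where dilations do the most harm. We know of no earlier error bound on the whole plane for Model \ref{model}, nor of a corresponding lower bound. In this article we study the minimax risk
$$\mathcal R_s:=\inf_{\widetilde B}\ \sup\ \Ex\big[\|\widetilde B-Bf\|_{L^2(\R^2)}^2\big].$$
The infimum is over all estimators. The supremum is over all instances of Model \ref{model} with the given $M,\sigma,\eta$ and with Sobolev norm $\|f\|_{H^s}\le A$. We prove that for all $s,\epsilon>0$, $\sigma\ge1$ and $M\ge\sigma^6$,
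\begin{equation}\label{eq:main}
c\,\sigma^{-\epsilon}\Big(\frac{\sigma^6}{M}\Big)^{\rho(s)}\le\mathcal R_s\le C\Big(\frac{\sigma^6}{M}\Big)^{\rho(s)},
\qquad
\rho(s):=\begin{cases}\dfrac{2s}{2s+1},& s\le\frac12,\\[2ex] \dfrac{4s+1}{4s+4},& s\ge\frac12,\end{cases}
\end{equation}
where $C$ depends only on $s,A$, and $c>0$ only on $s,A,\eta,\epsilon$. In particular $\mathcal R_s\asymp M^{-\rho(s)}$ at every fixed noise level. One estimator attains the upper bound for all $s$ at once. On bounded domains it improves $(\sigma^6/M)^{2/3}$ to $\sigma^6/M$, without any regularity assumption.

Section \ref{sec:notation} fixes notation and recalls the unbiasing formula of \cite{HL2,YLH}. Section \ref{sec:bounded} treats bounded domains. Sections \ref{sec:plane} and \ref{sec:lower} prove the upper and lower bounds in \eqref{eq:main}. Section \ref{sec:unknown} treats unknown $\eta$ and $\sigma$, and Section \ref{sec:conclusion} lists the questions that remain. Three technical proofs are in the appendix.

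\section{Notation and Preliminaries}\label{sec:notation}

We write $\hat f(u)=\int f(x)e^{-iux}dx$, $\jb u=(1+|u|^2)^{1/2}$ and $\|f\|_{H^s}^2=\frac1{2\pi}\int\jb u^{2s}|\hat f(u)|^2du$. To $\omega=(\omega_1,\omega_2)$ we attach the frequencies $(u_1,u_2,u_3)=(\omega_1,-\omega_2,\omega_2-\omega_1)$, which sum to zero. The power spectrum and the bispectrum of a real signal are
$$Pf(u)=|\hat f(u)|^2,\qquad Bf(\omega)=\hat f(u_1)\hat f(u_2)\hat f(u_3).$$
For a random variable $X$, let $\|X\|_{(p)}=(\Ex|X|^p)^{1/p}$. We always assume $\|f\|_2\le A$. Until Section \ref{sec:lower}, constants in $\lesssim$ depend only on $A$, on $s$ and $p$ where these occur, and on any subscripts shown. The effective noise level is
$$\delta:=(1\vee\sigma)^3M^{-1/2}.$$

The scale $a=1-\tau$ is uniform on $[a_-,a_+]\subset[\frac12,\frac32]$, where $a_\pm=1\pm\sqrt3\eta$. By (i), $f$ is supported in an interval of length one. Translating $f$ leaves $Pf$ and $Bf$ unchanged and can be absorbed into the joint law of $(t,\tau)$. We therefore take $f$ to be supported in $I$.

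For $\kappa\in\{2,3\}$ and $g\in C^1(\R^{\kappa-1})$, let $S_\kappa g(\omega)=\Ex[a^\kappa g(a\omega)]$. Since $\hat f_j(u)=e^{-iut_j}a_j\hat f(a_ju)$ with $a_j=1-\tau_j$, we have $\Ex[Pf_j]=S_2Pf$ and $\Ex[Bf_j]=S_3Bf$. Put $\mathcal D_\kappa g=(\kappa+1)g+\omega\cdot\nabla g$ and
$$U_\kappa g(\omega):=(a_+-a_-)\sum_{m\ge0}\gamma_m^{\kappa+1}(\mathcal D_\kappa g)(\gamma_m\omega),\qquad\gamma_m:=\frac1{a_+}\Big(\frac{a_-}{a_+}\Big)^m\le1.$$
By Jensen's inequality the weights are bounded uniformly in $\eta$:
\begin{equation}\label{eq:weights}
(a_+-a_-)\sum_{m\ge0}\gamma_m^r=\frac{a_+-a_-}{a_+^r-a_-^r}=\frac1{r\,\Ex[a^{r-1}]}\le\frac1r\qquad(r\ge2).
\end{equation}
The next lemma is the unbiasing formula of \cite[Proposition 1]{HL2} and \cite[Theorem 1]{YLH}, written as a series.

\begin{lemma}\label{lem:inverse}
$U_\kappa S_\kappa g=g$ for every $g\in C^1(\R^{\kappa-1})$.
\end{lemma}
\begin{proof}
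We have $\mathcal D_\kappa[a^\kappa g(a\,\cdot)](\omega)=\partial_a[a^{\kappa+1}g(a\omega)]$. Integrating in $a$ gives
$$(a_+-a_-)\mathcal D_\kappa S_\kappa g(\omega)=a_+^{\kappa+1}g(a_+\omega)-a_-^{\kappa+1}g(a_-\omega).$$
As $a_-\gamma_m=a_+\gamma_{m+1}$ and $a_+\gamma_0=1$, the series for $U_\kappa S_\kappa g(\omega)$ telescopes to $g(\omega)$.
\end{proof}

We center for the additive noise as in \cite{HL2,YLH}. Let $h(u)=\sigma^2\int_Ie^{-iux}dx$, so that $\Ex[\hat\varepsilon_j(u)\hat\varepsilon_j(v)]=h(u+v)$, and set
$$P^\circ y_j=Py_j-\sigma^2,\qquad B^\circ y_j(\omega)=By_j(\omega)-\sum_{m=1}^3h(u_m)\hat y_j(u_m).$$
Odd moments of the noise vanish, so the conditional means of these functions given $(t_j,\tau_j)$ are $Pf_j$ and $Bf_j$. Assume $M\ge2$ and split the sample into two parts of nearly equal size. Let $\bar P$ be the average of $P^\circ y_j$ over the first part, and $\bar B$ the average of $B^\circ y_j$ over the second.

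\section{Bispectrum Recovery on Bounded Domains}\label{sec:bounded}

The bandwidth in \eqref{eq:YLH} comes from smoothing the data before applying $\mathcal D_3$. This step can be omitted. Each $\varepsilon_j$ is the derivative of a Brownian path on the compact interval $I$. Integrating by parts shows that $\hat\varepsilon_j$ is smooth, and that $|\hat\varepsilon_j(u)|+|\hat\varepsilon_j'(u)|$ is at most a constant times $\jb u$ times the supremum norm of the path. So $U_2\bar P$ and $U_3\bar B$ are well defined, and derivatives commute with expectations below.

\begin{theorem}\label{thm:pointwise}
Under Model \ref{model}, $U_3\bar B(\omega)$ is an unbiased estimator of $Bf(\omega)$ for every $\omega\in\R^2$, and
$$\Ex|U_3\bar B(\omega)-Bf(\omega)|^2\lesssim\jb\omega^2\,\frac{\min(1,\eta^2\jb\omega^2)+\sigma^2+\sigma^6}{M}\lesssim\delta^2\jb\omega^2.$$
\end{theorem}
\begin{proof}
The functions $\hat f_j,\hat f_j'$ are uniformly bounded, and $|h|,|h'|\le\sigma^2$. The variables $\hat\varepsilon_j(u),\hat\varepsilon_j'(u)$ are Gaussian with second moment at most $\sigma^2$. On expanding the product, we see that $B^\circ y_j-Bf_j$ and its gradient have second moment $\lesssim\sigma^2+\sigma^6$ at every point.

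The derivatives of $Bf$ of order at most two are uniformly bounded. Hence $Bf_j(\omega)=a_j^3Bf(a_j\omega)$ and its gradient are bounded, and are Lipschitz in $a_j$ with constant $\lesssim\jb\omega$. Their variances are thus $\lesssim\min(1,\eta^2\jb\omega^2)$.

For a random $C^1$ function $g$, Minkowski's inequality and \eqref{eq:weights} give
\begin{equation}\label{eq:U3}
\|U_3g(\omega)\|_{(2)}\le\jb\omega\sup_{|\omega'|\le|\omega|}\big(\|g(\omega')\|_{(2)}+\|\nabla g(\omega')\|_{(2)}\big).
\end{equation}
Apply this to $g=\bar B-S_3Bf$, an average of at least $M/3$ independent centered terms. By Lemma \ref{lem:inverse}, $U_3g=U_3\bar B-Bf$.
\end{proof}

\begin{remark}
On a bounded domain $\Omega$ the MSE of $U_3\bar B$ is therefore $\lesssim_\Omega(\eta^2+\sigma^2\vee\sigma^6)/M$. Compared with \eqref{eq:YLH}, the bias $L^4$, the factor $L^{-2}$ and the conditions on $Bf$ have all disappeared. A rate of $1/M$ was noted for smooth wavelet features in \cite[Remark 2]{HL2}.
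\end{remark}

\section{Bispectrum Recovery on the Whole Plane}\label{sec:plane}

The variance bound in Theorem \ref{thm:pointwise} grows with the frequency, so on $\R^2$ we must decide where to use $U_3\bar B$. Keeping a disk of radius $R$ gives the bound $\delta^2R^4+R^{-4s}$, and hence only the exponent $s/(s+1)<\rho(s)$. Ideally we would keep the frequencies at which $|Bf|$ exceeds the noise level, in the sense of \cite{DJ}. Thresholding imitates this choice, but in sparse regimes it usually costs a logarithm \cite{DJKP}.

We make the choice from the power spectrum instead, using $|Bf(\omega)|^2=Pf(u_1)Pf(u_2)Pf(u_3)$. Selecting frequencies from the power spectrum of half the sample goes back to \cite[Section 4.1]{BNR}. The additional point here is that $Pf\ge0$, so the energy in a wide window bounds the energy in every narrower one. Moreover $U_2$ acts like a derivative, so the energy in a wide window is estimated \emph{more} accurately. Taking a minimum over widths, much as for multiscale confidence bounds under shape constraints \cite{Dum}, then suppresses false detections at no cost in the rate.

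Let $\chi(u)=\exp(-\jb u^{1/2})$. For $k\in\Z$ let $\lambda_k=\delta\jb k$, and let $\mathcal W_k$ be the set of powers of two in $[1,\jb k]$. Define
$$\mu_{k,w}=\int\chi\Big(\frac{u-k}{w}\Big)Pf(u)\,du,\qquad\tilde\mu_{k,w}=\int\chi\Big(\frac{u-k}{w}\Big)U_2\bar P(u)\,du.$$
Note that $\mu_{k,w}$ is nondecreasing in $w$. Set
$$b_k=\min_{w\in\mathcal W_k}\tilde\mu_{k,w},\qquad\beta_k=1\wedge(b_k\vee\lambda_k).$$
For $\bk=(k_1,k_2,k_3)\in\Z^3$ with $k_1+k_2+k_3=0$, let $Q_\bk$ be the set of $\omega$ for which $u_1-k_1$ and $u_2-k_2$ lie in $[-\frac12,\frac12)$. These unit squares tile the plane, and $|u_3-k_3|\le1$ on $Q_\bk$. With $\Lambda_\bk=\max_m\lambda_{k_m}$, our estimator is
\begin{equation}\label{eq:estimator}
\widetilde{Bf}:=U_3\bar B\cdot\sum_{\bk\in\mathcal K}\mathbf 1_{Q_\bk},\qquad\mathcal K:=\{\bk:\beta_{k_1}\beta_{k_2}\beta_{k_3}>\Lambda_\bk^2\}.
\end{equation}
Every $\bk\in\mathcal K$ has $\Lambda_\bk<1$, so only finitely many $b_k$ need to be computed. The analysis rests on three lemmas.

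\begin{lemma}\label{lem:windows}
Under Model \ref{model} the following hold.
\begin{enumerate}[(a)]
\item $\sup_{|u-k|\le1}Pf(u)\lesssim\mu_{k,1}\lesssim1$.
\item $\sum_k\jb k^{2s}\mu_{k,w}\lesssim w^{2s+1}\|f\|_{H^s}^2$ for all $w\ge1$.
\item $\|\tilde\mu_{k,w}-\mu_{k,w}\|_{(p)}\lesssim\lambda_kw^{-1/2}$ for all $w\in\mathcal W_k$ and $2\le p<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix A.
\end{proof}

Let $d_k=b_k\mathbf 1\{b_k>\lambda_k\}$ be the energy detected at frequency $k$. Although the threshold $\lambda_k$ contains no logarithm, the detected energies obey the same kind of Sobolev bound as the true ones.

\begin{lemma}\label{lem:detected}
If $\|f\|_{H^s}\le A$ and $\delta\le1$, then $\big\|\sum_k\jb k^{2s}d_k\big\|_{(p)}\lesssim1$ for all $2\le p<\infty$.
\end{lemma}
\begin{proof}
Let $r=2s+3$. We claim that
\begin{equation}\label{eq:dk}
\|d_k\|_{(p)}\lesssim\sum_{w\in\mathcal W_k}w^{-r}\mu_{k,w}+\lambda_k\jb k^{-r}.
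\end{equation}
If $\mu_{k,1}>\lambda_k/2$, then $0\le d_k\le|\tilde\mu_{k,1}|$ and Lemma \ref{lem:windows}(c) give $\|d_k\|_{(p)}\lesssim\mu_{k,1}$.

Otherwise let $w$ be the largest element of $\mathcal W_k$ with $\mu_{k,w}\le\lambda_k/2$, and put $Z=\tilde\mu_{k,w}-\mu_{k,w}$. When $d_k>0$ we have $\lambda_k<d_k\le\lambda_k/2+Z$, so $2Z>\lambda_k$ and $d_k\le2Z$. Thus in every case $d_k\le\lambda_k(2|Z|/\lambda_k)^{2r}$. Lemma \ref{lem:windows}(c) with exponent $2rp$ gives $\|d_k\|_{(p)}\lesssim\lambda_kw^{-r}$. If $2w\in\mathcal W_k$, then $\lambda_k<2\mu_{k,2w}$ by maximality. If not, then $w>\jb k/2$. Either way \eqref{eq:dk} follows.

By Minkowski's inequality, \eqref{eq:dk} and Lemma \ref{lem:windows}(b), the norm in the statement is $\lesssim\sum_{w=1,2,4,\dots}w^{-2}+\delta\sum_k\jb k^{-2}\lesssim1$.
\end{proof}

The last lemma is deterministic, and is where the exponent $\rho(s)$ arises.

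\begin{lemma}\label{lem:oracle}
Let $\delta\le1$, let $c=(c_k)_{k\in\Z}$ be nonnegative, and let $X=\sum_k\jb k^{2s}c_k$. Then
$$\Phi(c):=\sum_{k,l\in\Z}\min(\lambda_l^2,\,c_kc_l^2)\lesssim(1\vee X)^3\delta^{2\rho(s)}.$$
\end{lemma}
\begin{proof}
Dividing $c$ by $1\vee X$, we may assume $X\le1$. Let $q=2/(2s+1)$, so that $2-q=2sq$. Let $\Phi_l$ denote the sum over $k$ for fixed $l$. If $c_l\le\lambda_l$, we use $\Phi_l\le c_l^2$. If $c_l>\lambda_l$, we split the sum at $|k|=K:=(c_l/\lambda_l)^q$ and obtain
$$\Phi_l\le3K\lambda_l^2+K^{-2s}c_l^2=4\lambda_l^{2-q}c_l^q.$$
In both cases $\Phi_l\le4\delta^{2-q}x_l^q$, where $x_l=\jb l^{2s}c_l$ and $\sum_lx_l\le1$.

If $s\le\frac12$, then $q\ge1$, and so $\Phi(c)\le4\delta^{2-q}=4\delta^{2\rho(s)}$.

If $s>\frac12$, then $q<1$, and the two cases above also give $\Phi_l\le4\lambda_lc_l$. Let $N=\delta^{-1/(2s+2)}$. Use the first bound and H\"older's inequality for $|l|\le N$, and the second bound for $|l|>N$. This yields
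$$\Phi(c)\lesssim\delta^{2-q}N^{1-q}+\delta N^{1-2s}=2N^{-4s-1}=2\delta^{2\rho(s)}.$$
\end{proof}

\begin{theorem}\label{thm:upper}
Assume Model \ref{model} and let $\widetilde{Bf}$ be given by \eqref{eq:estimator}. For every $s>0$ and every $f$ with $\|f\|_{H^s}\le A$,
$$\Ex\big[\|\widetilde{Bf}-Bf\|_{L^2(\R^2)}^2\big]\le C_{s,A}\Big(\frac{1\vee\sigma^6}{M}\Big)^{\rho(s)}.$$
For every bounded $\Omega$ and every $f$ with $\|f\|_2\le A$, the MSE on $\Omega$ is at most $C_{A,\Omega}(1\vee\sigma^6)/M$.
\end{theorem}
\begin{proof}
Let $\bar\mu_k=1\wedge\mu_{k,1}$ and $\Pi_\bk=\bar\mu_{k_1}\bar\mu_{k_2}\bar\mu_{k_3}$. By Lemma \ref{lem:windows}(a), $|Bf|^2\lesssim\Pi_\bk$ on $Q_\bk$. Since $\mathcal K$ is independent of $\bar B$, Theorem \ref{thm:pointwise} gives
\begin{equation}\label{eq:cell}
\Ex\|\widetilde{Bf}-Bf\|_{L^2(Q_\bk)}^2\lesssim\Lambda_\bk^2\,\Prob(\bk\in\mathcal K)+\Pi_\bk\,\Prob(\bk\notin\mathcal K).
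\end{equation}

\emph{Discarded squares.} Let $Z_k=\sum_{w\in\mathcal W_k}|\tilde\mu_{k,w}-\mu_{k,w}|$. Summing a geometric series in Lemma \ref{lem:windows}(c) gives $\|Z_k\|_{(3)}\lesssim\lambda_k$. Monotonicity in $w$ gives $b_k\ge\mu_{k,1}-Z_k$, so $\bar\mu_k\le\beta_k+Z_k$. Either $\beta_k=1$ or $\beta_k\ge\lambda_k$, and in both cases $\bar\mu_k\le\beta_k(1+Z_k/\lambda_k)$. Therefore
$$\Pi_\bk\mathbf 1\{\bk\notin\mathcal K\}\le\Lambda_\bk^2\prod_{m=1}^3(1+Z_{k_m}/\lambda_{k_m}).$$
By H\"older's inequality, the last term of \eqref{eq:cell} is $\lesssim\min(\Lambda_\bk^2,\Pi_\bk)$. In particular \eqref{eq:cell} is $\lesssim\Lambda_\bk^2$, which proves the claim for bounded $\Omega$.

We turn to the whole plane. If $\delta>1$, then $\widetilde{Bf}=0$ and $\|Bf\|_2\le\|\hat f\|_\infty\|\hat f\|_2^2\lesssim1$. So assume $\delta\le1$. For every nonnegative sequence $c$,
\begin{equation}\label{eq:triples}
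\sum_\bk\min(\Lambda_\bk^2,\,c_{k_1}c_{k_2}c_{k_3})\le24\,\Phi(c).
\end{equation}
To see this, let $k$ be an entry of $\bk$ of smallest modulus, and let $l$ be whichever of the other two has the larger value of $c$. The entries sum to zero, so $\Lambda_\bk\le2\lambda_l$. The summand is thus at most $4\min(\lambda_l^2,c_kc_l^2)$, and $(k,l)$ determines $\bk$ up to permutation. By \eqref{eq:triples} and Lemmas \ref{lem:windows}(b) and \ref{lem:oracle}, the discarded squares contribute $\lesssim\Phi(\bar\mu)\lesssim\delta^{2\rho(s)}$.

\emph{Retained squares.} Let $\bk\in\mathcal K$. For each entry $k$ of $\bk$, we have $\beta_k\le d_k$ if $d_k>0$, and $\beta_k\le\Lambda_\bk$ if $d_k=0$. Since all $\beta_k\le1$, at most one entry has $d_k=0$.

If no entry does, then $\Lambda_\bk^2<d_{k_1}d_{k_2}d_{k_3}$, and \eqref{eq:triples} applies with $c=d$. If exactly one does, call the other two $k,l$, with $|k|\le|l|$. Then $\Lambda_\bk\le2\lambda_l<2d_l$ and $\Lambda_\bk^2<\Lambda_\bk d_kd_l$, so that $\Lambda_\bk^2\le4\min(\lambda_l^2,d_kd_l^2)$. Adding the two cases gives $\sum_{\bk\in\mathcal K}\Lambda_\bk^2\le48\,\Phi(d)$. Lemmas \ref{lem:detected} and \ref{lem:oracle} now show that
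\begin{equation}\label{eq:retained}
\Big\|\sum_{\bk\in\mathcal K}\Lambda_\bk^2\Big\|_{(2)}\lesssim\delta^{2\rho(s)}.
\end{equation}
The theorem follows by summing \eqref{eq:cell} over $\bk$.
\end{proof}

\section{Lower Bounds for Bispectrum Recovery}\label{sec:lower}

We now show that no estimator, whether based on invariants or not, improves the exponent $\rho(s)$. In this section $\sigma\ge1$, and $t$ is independent of $\tau$ with a fixed density $p_t\in C_c^\infty(-\frac18,\frac18)$. Every signal supported in $[-\frac14,\frac14]$ then satisfies condition (i). Constants may now also depend on $\eta$ and $p_t$.

Our test signals are sums of high frequency wave packets with unknown signs. The bispectrum records the product of each pair of neighboring signs. After averaging over dilations, however, the data depend to leading order only on partial sums of products of signs. We therefore need many sign sequences whose products differ often, but whose partial sums nearly agree. We find them by a pigeonhole argument, in the spirit of Mandache's instability proof \cite{Man}. Sequences are extended by zero outside $\{1,\dots,n\}$.

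\begin{lemma}\label{lem:signs}
There is an absolute constant $H$ with the following property. For every $n\ge16$ there is a set $\Theta\subset\{\pm1\}^n$ with $|\Theta|\ge2^{n/16}$ such that any distinct $\theta,\theta'\in\Theta$ satisfy
\begin{enumerate}[(a)]
\item $\theta_l\theta_{l+1}\ne\theta'_l\theta'_{l+1}$ for at least $(n-1)/8$ values of $l$;
\item $\big|\sum_{l\le j}(\theta_l\theta_{l+m}-\theta'_l\theta'_{l+m})\big|\le2Hm^2$ for all $j,m\in\Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} gives at least $2^{(n-1)/8}$ vectors in $\{\pm1\}^{n-1}$ at mutual Hamming distance at least $(n-1)/8$. Write each as $(\theta_l\theta_{l+1})_{l<n}$ with $\theta_1=1$. The resulting sequences satisfy (a).

Let $H$ be an integer. For each $m\ge1$, cut $\{1,\dots,n\}$ into consecutive blocks of length $Hm^2$ and a shorter remainder, and record the sum of $\theta_l\theta_{l+m}$ over each full block. The number of possible records, over all $m$ together, is at most
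$$\exp\Big(n\sum_{m\ge1}\frac{\log(2Hm^2+1)}{Hm^2}\Big),$$
which is at most $2^{n/32}$ when $H$ is large. So at least $2^{(n-1)/8-n/32}\ge2^{n/16}$ of the sequences share one record. For two of these, the full blocks cancel in (b), leaving fewer than $Hm^2$ terms of size at most two. Negative $m$ follows by reindexing, and $m=0$ is trivial.
\end{proof}

By a \emph{bump} we mean a smooth nonnegative function of integral one supported in $[-\frac14,\frac14]$. Fix a bump $\psi$. Let $D\ge D_0$ and $N\ge D^2$, where $D_0$ is a large constant, and put $\xi_l=N+lD$. For a small constant $c_0\in(0,1]$, define $f_\theta=f_0+G_\theta$ by
$$f_0(x)=c_0\psi(x)\big(1+D^{-s}\cos Dx\big),\qquad G_\theta(x)=\alpha\sum_{l=1}^n\theta_l\psi_l(x)\cos(\xi_lx),\qquad\theta\in\Theta.$$
The remaining choices, and a number $\Gamma$ used below, depend on $s$.
\begin{itemize}
\item \emph{Dense case, $s\ge\frac12$.} Take $n=\lfloor N/(2D)\rfloor$, all $\psi_l=\psi$, $\alpha=c_0N^{-s-1/2}$, and $\Theta$ from Lemma \ref{lem:signs}. Put $\Gamma=N^{-2s-3/2}$.
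\item \emph{Sparse case, $s<\frac12$.} Take $n=2$, $\alpha=c_0N^{-s}$ and $\Theta=\{(1,1),(1,-1)\}$. With $q_0=\lceil2+1/s\rceil$, fix bumps $\psi_1$ and $\psi_2$ supported within $1/(16q_0)$ of $0$ and of $\frac18$ respectively. Put $\Gamma=N^{-2s-1}$.
\end{itemize}
In both cases $\xi_l\in[N,\frac32N]$ and $\log|\Theta|\gtrsim n$. The rapid decay of $\hat\psi_l$ gives $\|\hat G_\theta\|_\infty\lesssim\alpha$ and $\int\jb u^r|\hat G_\theta(u)|\,du\lesssim\alpha nN^r$ for $r\in\{0,2s\}$. Hence
\begin{equation}\label{eq:Gnorms}
\|\hat G_\theta\|_\infty\lesssim\alpha,\qquad\|G_\theta\|_2\lesssim N^{-s},\qquad\|G_\theta\|_{H^s}\lesssim c_0.
\end{equation}
Also $\|f_0\|_{H^s}\lesssim c_0$. We fix $c_0$, depending only on $s$ and $A$, so that $\|f_\theta\|_{H^s}\le A$.

\begin{lemma}\label{lem:separation}
For distinct $\theta,\theta'\in\Theta$ we have $\|Bf_\theta-Bf_{\theta'}\|_2^2\gtrsim D^{-2s}n\alpha^4$.
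\end{lemma}
\begin{proof}
By rapid decay, uniformly in $|v|\le1$, $l$ and $\theta$,
$$\hat f_\theta(D+v)=\tfrac12c_0D^{-s}\big(\hat\psi(v)+O(D^{-1})\big),\qquad\hat f_\theta(\xi_l+v)=\tfrac12\alpha\big(\theta_l\hat\psi_l(v)+O(D^{-1})\big).$$
For $1\le l<n$, consider the unit square on which $u_1=D+v_1$ and $u_2=\xi_l+v_2$ with $|v_1|,|v_2|\le\frac12$. There $u_3=-(\xi_{l+1}+v_1+v_2)$, so
$$Bf_\theta=\tfrac18c_0D^{-s}\alpha^2\Big(\theta_l\theta_{l+1}\,\hat\psi(v_1)\hat\psi_l(v_2)\overline{\hat\psi_{l+1}(v_1+v_2)}+O(D^{-1})\Big).$$
The Fourier transform of a bump has modulus at least $\cos\frac14$ on $[-1,1]$. The squares are disjoint, and $\theta_l\theta_{l+1}\ne\theta'_l\theta'_{l+1}$ on $\gtrsim n$ of them. The claim follows when $D_0$ is large.
\end{proof}

To show that the test signals are hard to distinguish, we compare their moment tensors. This method, and the proof of the next lemma, follow Bandeira, Niles-Weed and Rigollet \cite{BNR}. We give a version which allows unequal norms and means, since dilations are not isometries.

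\begin{lemma}\label{lem:KL}
Let $F,F'$ be random elements of $L^2(I)$ of norm at most $R$, and let $\Delta_k=\Ex[F^{\otimes k}]-\Ex[F'^{\otimes k}]\in L^2(I^k)$. Let $\Prob,\Prob'$ be the laws of $F+\varepsilon$ and $F'+\varepsilon$, where $\varepsilon$ is an independent white noise of variance $\sigma^2\ge1$. Then the Kullback--Leibler divergence satisfies
$$\KL(\Prob\,\|\,\Prob')\le e^{3R^2}\sum_{k\ge1}\frac{2^k\|\Delta_k\|_2^2}{\sigma^{2k}k!}.$$
\end{lemma}
\begin{proof}
This is proved in Appendix B.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $F=f_\theta((\cdot-t)/a)$ and $F'=f_{\theta'}((\cdot-t)/a)$ with $\theta,\theta'\in\Theta$. For every $p>0$,
$$\|\Delta_1\|_2+\|\Delta_2\|_2\le C_pD^{-p}\,\Gamma,\qquad\|\Delta_k\|_2\le C^kD^2\,\Gamma\quad(k\ge3),$$
where $C$ and $C_p$ do not depend on $k,D,N,\theta,\theta'$.
\end{lemma}
\begin{proof}
This is proved in Appendix C.
\end{proof}

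\begin{theorem}\label{thm:lower}
Let $s,A,\epsilon>0$ and $0<\eta^2\le\frac1{12}$, and fix $p_t$ as above. There is $c>0$ such that, for all $\sigma\ge1$ and $M\ge\sigma^6$, every estimator $\widetilde B$ satisfies
$$\sup_f\ \Ex\big[\|\widetilde B-Bf\|_{L^2(\R^2)}^2\big]\ge c\,\sigma^{-\epsilon}\Big(\frac{\sigma^6}{M}\Big)^{\rho(s)}.$$
The supremum is over real $f$ supported in $[-\frac14,\frac14]$ with $\|f\|_{H^s}\le A$. The estimator may depend on $s,A,\sigma,\eta$ and $p_t$.
\end{theorem}
\begin{proof}
Put $\epsilon'=\epsilon/(14s+4)$ and $D=D_0\sigma^{\epsilon'}$. Let $\Prob_\theta$ be the law of the whole sample when the signal is $f_\theta$. Lemmas \ref{lem:KL} and \ref{lem:moments}, with $p=3/\epsilon'$, give
$$\KL(\Prob_\theta\,\|\,\Prob_{\theta'})\lesssim_\epsilon M\Gamma^2(D^{-2p}+D^4\sigma^{-6})\lesssim_\epsilon D^4\Gamma^2\delta^{-2}.$$
For a constant $C_*\ge1$, choose $N=C_*D^3\delta^{-1/(2s+2)}$ in the dense case and $N=C_*D^3\delta^{-1/(2s+1)}$ in the sparse case. Then $N\ge D^2$, since $\delta\le1$. The divergence divided by $n$ is $\lesssim_\epsilon D^5N^{-4s-4}\delta^{-2}$ in the dense case and $\lesssim_\epsilon D^4N^{-4s-2}\delta^{-2}$ in the sparse case. Both quantities are at most $C_*^{-2}$. For $C_*$ large, all pairwise divergences are thus at most $\frac1{16}\log|\Theta|$.

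By Fano's inequality if $|\Theta|\ge3$, and by Pinsker's inequality if $|\Theta|=2$ (see \cite[Chapter 2]{Tsy}), any rule for guessing $\theta$ errs with probability at least $\frac14$ under some $\Prob_\theta$. Apply this to the rule which selects the $Bf_\theta$ nearest to $\widetilde B$. By Lemma \ref{lem:separation}, the risk of $\widetilde B$ at some $f_\theta$ is $\gtrsim D^{-2s}n\alpha^4$. This is of order $D^{-2s-1}N^{-4s-1}$ in the dense case and $D^{-2s}N^{-4s}$ in the sparse case. In both cases it is
$$\gtrsim_\epsilon D^{-14s-4}\delta^{2\rho(s)}\gtrsim\sigma^{-\epsilon}\delta^{2\rho(s)}.$$
\end{proof}

\begin{remark}
Theorems \ref{thm:upper} and \ref{thm:lower} prove \eqref{eq:main}. Dividing the data by $\sigma$ reduces any fixed $\sigma>0$ to $\sigma=1$, with $A$ replaced by $A/\sigma$. So $\mathcal R_s\asymp M^{-\rho(s)}$ holds for every fixed $\sigma>0$ and every $s>0$, including the transition point $s=\frac12$.
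\end{remark}

\begin{remark}
Without dilations, and under conditions on $\hat f$, second moments and $M\gg\sigma^4$ samples can suffice when the translations are not cyclically uniform \cite{Abbe,ALSS}. No such gain holds uniformly in our setting. Taking $M=\lceil\sigma^6\rceil$ and $\sigma\to\infty$ in Theorem \ref{thm:lower} rules out every bound $\mathcal R_s\le C(\sigma^b/M)^r$ with $b<6$ and $r>0$.
\end{remark}

\section{Bispectrum Recovery with Unknown Parameters}\label{sec:unknown}

The estimator \eqref{eq:estimator} uses $\sigma$ and $\eta$. In Model \ref{model}, $\sigma^2$ is almost surely the quadratic variation of the antiderivative of $y_1$, so it may be treated as known. In \cite{HL2,YLH}, $\eta$ is learned by a nonconvex optimization whose error is not covered by \eqref{eq:YLH}. When $\hat f(0)\ne0$, a moment estimate is accurate enough.

Let $M\ge3$ and split the sample into three nearly equal parts, the first two of which define $\bar P$ and $\bar B$. Let $m_1$ and $m_2$ be the averages of $\hat y_j(0)$ and $\hat y_j(0)^2-\sigma^2$ over the third part. Let $\tilde\eta^2$ be the point of $[\frac1{12M},\frac1{12}]$ nearest to $m_2/m_1^2-1$.

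\begin{theorem}\label{thm:unknown}
Suppose $|\hat f(0)|\ge A_0>0$. Both bounds of Theorem \ref{thm:upper} hold for the estimator \eqref{eq:estimator} built with $\tilde\eta$ in place of $\eta$, with constants that also depend on $A_0$ and $\eta$.
\end{theorem}
\begin{proof}
We allow constants to depend on $A_0$ and $\eta$. We have $\Ex m_1=\hat f(0)$ and $\Ex m_2=(1+\eta^2)\hat f(0)^2$. It follows that
$$|\tilde\eta^2-\eta^2|\lesssim|m_1-\Ex m_1|+|m_2-\Ex m_2|+M^{-1}.$$
Indeed, if $|m_1-\Ex m_1|\le A_0/2$ then $m_1$ is bounded away from zero, and otherwise we use that the left side is at most $\frac1{12}$. Put $v=|\tilde\eta-\eta|/\eta\le|\tilde\eta^2-\eta^2|/\eta^2$. The Marcinkiewicz--Zygmund inequality gives $\|v\|_{(p)}\lesssim\delta$ for every finite $p$.

Let $\tilde S_\kappa,\tilde U_\kappa$ be the operators built with $\tilde\eta$. By Lemma \ref{lem:inverse},
$$\tilde U_2\bar P-Pf=\tilde U_2(\bar P-S_2Pf)+\tilde U_2(S_2-\tilde S_2)Pf,$$
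and likewise for $\tilde U_3\bar B-Bf$. The two uniform laws are at total variation distance at most $v$. Hence $\|(S_2-\tilde S_2)Pf\|_2\lesssim v$, while $(S_3-\tilde S_3)Bf$ and its gradient are uniformly $\lesssim v$.

The bound \eqref{eq:U3}, and the bounds \eqref{eq:dual} and \eqref{eq:quadratic} in Appendix A, hold whichever value of the dilation variance is used to build $U_\kappa$. Conditioning on $\tilde\eta$, we find that Lemma \ref{lem:windows}(c) still holds. So do Lemma \ref{lem:detected}, the bound on discarded squares, and \eqref{eq:retained}, which use no other property of $\tilde\mu_{k,w}$. Given $\tilde\eta$ and $\bar P$, the MSE on a retained square is $\lesssim(1+v^2/\delta^2)\Lambda_\bk^2$ by \eqref{eq:U3}. Taking expectations proves the bound on $\Omega$. The Cauchy--Schwarz inequality and \eqref{eq:retained} prove the bound on $\R^2$.
\end{proof}

\begin{remark}
The test signals of Section \ref{sec:lower} have $\hat f_\theta(0)\ge c_0/2$ when $D_0$ is large. So the exponent $\rho(s)$ remains optimal under the restriction $|\hat f(0)|\ge A_0$, for every $A_0\le c_0/2$.
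\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have found the minimax rate for estimating the full bispectrum in noisy dilation MRA, for every Sobolev smoothness. It is attained by applying the unbiasing formula without smoothing, and selecting frequencies with a multiscale estimate of the power spectrum. For $s<\frac12$ the hardest signals carry two high frequency wave packets, whereas for $s>\frac12$ their energy is spread over a wide band.

Several questions remain. The bounds in \eqref{eq:main} differ by the factor $\sigma^{-\epsilon}$, and we have not determined the sharp dependence on $\eta$ as $\eta\to0$. Other dilation laws may lead to other exponents. Finally, our results concern the bispectrum, and optimal rates for the signal itself would require an analysis of the inversion step.

\begin{thebibliography}{99}
\bibitem{Abbe} E. Abbe, T. Bendory, W. Leeb, J. Pereira, N. Sharon, and A. Singer. Multireference alignment is easier with an aperiodic translation distribution. arXiv:1710.02793.
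\bibitem{ALSS} O. Al-Ghattas, A. Little, D. Sanz-Alonso, and M. Sweeney. Functional multi-reference alignment via deconvolution. arXiv:2506.12201.
\bibitem{BCSZ} A. S. Bandeira, M. Charikar, A. Singer, and A. Zhu. Multireference alignment using semidefinite programming. \emph{Proc. ITCS}, 2014.
\bibitem{BNR} A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.
\bibitem{BBMZS} T. Bendory, N. Boumal, C. Ma, Z. Zhao, and A. Singer. Bispectrum inversion with application to multireference alignment. arXiv:1705.00641.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81, 1994.
\bibitem{DJKP} D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard. Density estimation by wavelet thresholding. \emph{Ann. Statist.}, 24, 1996.
\bibitem{DFZ} Z. Dou, Z. Fan, and H. Zhou. Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847.
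\bibitem{Dum} L. D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9, 2003.
\bibitem{HL1} M. Hirn and A. Little. Wavelet invariants for statistically robust multi-reference alignment. arXiv:1909.11062.
\bibitem{HL2} M. Hirn and A. Little. Unbiasing procedures for scale-invariant multi-reference alignment. arXiv:2107.01274.
\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LSSY} A. Little, D. Sanz-Alonso, M. Sweeney, and R. Yang. Functional multi-target detection via bispectrum inversion. arXiv:2605.31579.
\bibitem{Man} N. Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems}, 17, 2001.
\bibitem{PWBRS} A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
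\bibitem{YLH} L. Yin, A. Little, and M. Hirn. Bispectrum unbiasing for dilation-invariant multi-reference alignment. arXiv:2402.14276.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:windows}}

(a) Let $\varphi$ be the convolution of $\mathbf 1_{[-4,4]}$ with the uniform probability densities on $[-j^{-3/2},j^{-3/2}]$ for all $j\ge1$. Since $\sum_jj^{-3/2}<3$, we have $\varphi=1$ on $I$. Moreover
$$|\hat\varphi(u)|\le8\prod_{j\ge1}\min(1,j^{3/2}/|u|)\lesssim e^{-c|u|^{2/3}}\lesssim\chi(u).$$
As $f=f\varphi$, we have $\hat f=(2\pi)^{-1}\hat f*\hat\varphi$. The Cauchy--Schwarz inequality gives $Pf(u)\lesssim\int Pf(v)\chi(v-u)\,dv$. For $|u-k|\le1$ we have $\chi(v-u)\lesssim\chi(v-k)$, which proves the first inequality. The second holds because $\mu_{k,1}\le2\pi A^2$.

(b) Use $\jb k\le\sqrt2\jb u\jb{u-k}$ together with $\sum_k\jb{u-k}^{2s}\chi((u-k)/w)\lesssim w^{2s+1}$, which holds uniformly in $u$.

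(c) Let $\phi(u)=\chi((u-k)/w)$ and $\phi_0(u)=2\phi(u)-u\phi'(u)$. Since $w\le\jb k$, we have $\|\phi_0\|_2\lesssim(w+|k|)w^{-1/2}\lesssim\jb kw^{-1/2}$. Define
$$\phi^\sharp(u)=(a_+-a_-)\sum_{m\ge0}\gamma_m^2\,\phi_0(u/\gamma_m).$$
Suppose $g$ and $g'$ grow at most polynomially. Integrating by parts in each term of $U_2g$, and using \eqref{eq:weights} with $r=\frac52$, we get
\begin{equation}\label{eq:dual}
\int\phi\,U_2g=\int\phi^\sharp g,\qquad\|\phi^\sharp\|_2\le\|\phi_0\|_2\lesssim\jb kw^{-1/2}.
\end{equation}
By Lemma \ref{lem:inverse}, $\tilde\mu_{k,w}-\mu_{k,w}=\int\phi^\sharp(\bar P-S_2Pf)$. It therefore suffices to prove
\begin{equation}\label{eq:quadratic}
\Big\|\int\phi^\sharp(\bar P-S_2Pf)\Big\|_{(p)}\lesssim\delta\|\phi^\sharp\|_2.
\end{equation}
For a single observation,
$$\int\phi^\sharp P^\circ y_j=\int\phi^\sharp Pf_j+2\,\mathrm{Re}\int\phi^\sharp\overline{\hat f_j}\,\hat\varepsilon_j+\int\phi^\sharp(|\hat\varepsilon_j|^2-\sigma^2).$$
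The first term has modulus at most $\|\phi^\sharp\|_2\|\hat f_j\|_\infty\|\hat f_j\|_2\lesssim\|\phi^\sharp\|_2$. Given $f_j$, the second is a centered Gaussian variable. By Plancherel's theorem its standard deviation is $\lesssim\sigma\|\phi^\sharp\hat f_j\|_2\lesssim\sigma\|\phi^\sharp\|_2$. The third is the double Wiener--It\^o integral of the kernel $\sigma^2\,\mathrm{Re}\,\widehat{\phi^\sharp}(x-x')$ on $I^2$, so its standard deviation is $\lesssim\sigma^2\|\phi^\sharp\|_2$. Such an integral $X$ satisfies $\|X\|_{(p)}\le(p-1)\|X\|_{(2)}$ for $p\ge2$ \cite[Theorem 5.10]{Jan}.

Hence $\|\int\phi^\sharp P^\circ y_j\|_{(p)}\lesssim(1\vee\sigma)^2\|\phi^\sharp\|_2$. By the Marcinkiewicz--Zygmund inequality, centering and averaging over $\gtrsim M$ observations gains a factor $M^{-1/2}$. This proves \eqref{eq:quadratic}. \qed

\subsection{Proof of Lemma \ref{lem:KL}}

Subtract $g=\Ex F'$ from the observation, which does not change the divergence. With respect to the law $\Prob_0$ of pure noise, the first law then has density
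$$\ell(y)=\Ex_F\exp\Big(\sigma^{-2}\int(F-g)\,y-\tfrac12\sigma^{-2}\|F-g\|_2^2\Big),$$
and the second has the analogous density $\ell'$. Since $F'-g$ is centered and $\Ex\|F'-g\|_2^2\le R^2$, Jensen's inequality gives $\ell'\ge e^{-R^2/2}$. Bounding $\KL$ by the $\chi^2$ divergence, we obtain
$$\KL(\Prob\,\|\,\Prob')\le e^{R^2/2}\int(\ell-\ell')^2\,d\Prob_0.$$
The product of the Gaussian likelihood ratios for two means $g_1,g_2$ has $\Prob_0$-expectation $\exp(\sigma^{-2}\int g_1g_2)$. Expanding this exponential gives
$$\int(\ell-\ell')^2\,d\Prob_0=\sum_{k\ge1}\frac{\|\Ex[(F-g)^{\otimes k}]-\Ex[(F'-g)^{\otimes k}]\|_2^2}{\sigma^{2k}k!}.$$
The $k$th norm is at most $\sum_{j=1}^k\binom kjR^{k-j}\|\Delta_j\|_2$. By the Cauchy--Schwarz inequality, its square is at most $2^k\sum_{j=1}^k\binom kjR^{2(k-j)}\|\Delta_j\|_2^2$. Summing first over $k\ge j$ bounds the series by
$$e^{2R^2/\sigma^2}\sum_{j\ge1}\frac{2^j\|\Delta_j\|_2^2}{\sigma^{2j}j!},$$
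and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:moments}}

Assume $\theta\ne\theta'$. For a function $\Psi$ on $\R^k$, let $\mathcal A\Psi(x)=\Ex[\Psi((x-t\mathbf 1)/a)]$, where $\mathbf 1=(1,\dots,1)$. The operator $\mathcal A$ commutes with permutations of the coordinates, and its norm on $L^2$ is at most $(3/2)^{k/2}$. Expanding $(f_0+G_\theta)^{\otimes k}$ gives
$$\|\Delta_k\|_2\le\sum_{q=1}^k\binom kq\|E_{k,q}\|_2,\qquad E_{k,q}:=\mathcal A\big[(G_\theta^{\otimes q}-G_{\theta'}^{\otimes q})\otimes f_0^{\otimes(k-q)}\big].$$
It suffices to prove
\begin{equation}\label{eq:goal}
\|E_{k,q}\|_2\le C^kD^2\,\Gamma\ \text{ for all }k,\qquad\|E_{k,q}\|_2\le C_pD^{-p}\,\Gamma\ \text{ for }k\le2.
\end{equation}

\emph{Averaging over translations.} Write the cosines in $G_\theta$ and $G_{\theta'}$ as exponentials. Then $E_{k,q}$ is a linear combination, with coefficients of modulus at most $\alpha^q$, of at most $(2n)^q$ functions $\mathcal A[\Psi e^{i\zeta\cdot x}]$. Here
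$$\Psi=\psi_{l_1}\otimes\dots\otimes\psi_{l_q}\otimes f_0^{\otimes(k-q)},\qquad\zeta=(e_1\xi_{l_1},\dots,e_q\xi_{l_q},0,\dots,0),\qquad e_j=\pm1.$$
Let $\nu=\sum_j\zeta_j$. The substitution $t=az$ gives
$$\mathcal A[\Psi e^{i\zeta\cdot x}](x)=\Ex_a\big[e^{i\zeta\cdot x/a}K_\nu(x,a)\big],\qquad K_\nu(x,a)=\int\Psi(x/a-z\mathbf 1)\,e^{-i\nu z}\,a\,p_t(az)\,dz.$$
The function $K_\nu$ vanishes unless $x\in I^k$, a set of measure one. The $j$th derivative of $f_0$ is bounded by $C_jD^j$. Put $L=1$ if $q=k$, and $L=D$ otherwise. Integrating by parts $r$ times in $z$ gives, for every integer $r\ge0$,
\begin{equation}\label{eq:K}
|K_\nu|+|\partial_aK_\nu|\le C_r^kL^{r+1}\jb\nu^{-r}.
\end{equation}
Call a term \emph{nonresonant} if $|\nu|\ge N/2$. Since $L\le N^{1/2}$, such a term has norm at most $C_r^kN^{(1-r)/2}$. For bounded $q$ the number of terms is at most a fixed power of $N$. Choosing $r$ large, we see that the nonresonant terms then contribute at most $C_p^kD^{-p}\,\Gamma$, for any $p$. This is acceptable for both parts of \eqref{eq:goal}.

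\emph{Averaging over dilations.} Let $T$ be continuous and put $V(z)=\int_0^1T(bz)\,db$, so that $T(bz)=\partial_b[bV(bz)]$. For $W\in C^1[a_-,a_+]$, substitute $b=1/a$ and integrate by parts. This gives
\begin{equation}\label{eq:parts}
\big|\Ex_a[T(z/a)W(a)]\big|\lesssim\|W\|_{C^1}\Big(|V(z/a_-)|+|V(z/a_+)|+\int_{1/a_+}^{1/a_-}|V(bz)|\,db\Big).
\end{equation}
For $T(z)=e^{iz}$ we have $|V(z)|\le2/|z|$, so the right side is $\lesssim\|W\|_{C^1}/|z|$.

\emph{Dense case, $q\le3$.} All $\xi_l$ lie in $[N,\frac32N]$. So every term with $q=1$ or $q=3$ is nonresonant, as is every term with $q=2$ and $e_1=e_2$. The remaining part of $E_{k,2}$ is
\begin{equation}\label{eq:resonant}
\frac{\alpha^2}2\,\mathrm{Re}\sum_{m\ne0}\Ex_a\Big[T_m\Big(\frac{x_1-x_2}a\Big)W_m(x,a)\Big],
\end{equation}
where
$$T_m(z)=\sum_{l=1}^nc_{l,m}e^{i\xi_lz},\qquad c_{l,m}=\theta_l\theta_{l+m}-\theta'_l\theta'_{l+m},\qquad W_m(x,a)=e^{-imDx_2/a}K_{-mD}(x,a).$$
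There is no term $m=0$ because $c_{l,0}=0$. By \eqref{eq:K}, $\|W_m(x,\cdot)\|_{C^1}\le C_r^kL^{r+1}(|m|D)^{1-r}$. The function $V$ associated with $T_m$ is
$$V_m(z)=\int_0^{3N/2}e^{i\xi z}\sum_{l:\,\xi_l>\xi}\frac{c_{l,m}}{\xi_l}\,d\xi.$$
The weights $1/\xi_l$ decrease and are at most $1/N$. By Lemma \ref{lem:signs}(b) and summation by parts, the inner sum has modulus at most $4Hm^2/N$. Plancherel's theorem then gives $\|V_m\|_{L^2(\R)}\lesssim m^2N^{-1/2}$. The same bound holds for the $L^2(I^k)$ norm of $V_m(b(x_1-x_2))$, uniformly in $b\in[\frac23,2]$. By \eqref{eq:parts}, for $r\ge5$ the norm of \eqref{eq:resonant} is at most
$$C_r^k\,\alpha^2N^{-1/2}L^{r+1}D^{1-r}\sum_{m\ne0}|m|^{3-r}\lesssim C_r^kL^{r+1}D^{1-r}\,\Gamma.$$
For $k\ge3$, take $r=5$ to get $C^kD^2\,\Gamma$. For $k=2$ we have $L=1$, and $r$ is arbitrary. This proves \eqref{eq:goal} for $q\le3$.

\emph{Dense case, $q\ge4$.} We bound the contributions of $G=G_\theta$ and $G=G_{\theta'}$ separately. Write $R_g(z)=\int g(x)g(x+z)\,dx$, so that $|R_g|\le\|g\|_2^2$ and $\|R_g\|_2\le\|\hat g\|_\infty\|g\|_2$. Fix $a$, and let $t'$ be an independent copy of $t$. The variable $z=(t-t')/a$ has a density bounded uniformly in $a$. By \eqref{eq:Gnorms},
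\begin{align*}
\Big\|\Ex_t\Big[\big(G^{\otimes q}\otimes f_0^{\otimes(k-q)}\big)\Big(\frac{\cdot-t\mathbf 1}a\Big)\Big]\Big\|_2^2
&=a^k\,\Ex\big[R_G(z)^qR_{f_0}(z)^{k-q}\big]\le C^k\int R_G(z)^4\,dz\\
&\le C^k\|G\|_2^6\|\hat G\|_\infty^2\lesssim C^kN^{-8s-1}.
\end{align*}
Since $s\ge\frac12$, we have $N^{-8s-1}\le N^{-4s-3}=\Gamma^2$. Averaging over $a$ proves \eqref{eq:goal}.

\emph{Sparse case.} If $q>q_0$, then \eqref{eq:Gnorms} gives $\|E_{k,q}\|_2\le C^kN^{-sq}\le C^k\,\Gamma$, and $k\ge3$. So let $q\le q_0$. The two signals differ only in the sign of the second packet. A term therefore has a nonzero coefficient only if $J=\{j\le q:l_j=2\}$ has odd size. In that case $m=\sum_{j\in J}e_j$ is odd, and
$$\nu=\xi_1\sum_{j\le q}e_j+mD.$$
If $\sum_je_j\ne0$, then $|\nu|\ge N-q_0D\ge N/2$ for large $D_0$, and the term is nonresonant.

Suppose instead that $\sum_je_j=0$. Then $q\ge2$ and $|\nu|\ge D$. Let $x$ be a point for which $K_\nu(x,\cdot)$ is not identically zero on $[a_-,a_+]$. Then there are $t'\in\R$ and $a'\ge\frac12$ such that
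$$x_j=t'+a'\big(\tfrac18\mathbf 1\{j\in J\}+z_j\big),\qquad|z_j|\le\frac1{16q_0}\qquad(j\le q).$$
Since $|m|\ge1$, it follows that $|\sum_je_jx_j|\ge\frac12(\frac18-\frac1{16})=\frac1{32}$. Hence $|\zeta\cdot x|\ge N/32-q_0D\gtrsim N$ for large $D_0$. Apply \eqref{eq:parts} with $T(z)=e^{iz}$ at $z=\zeta\cdot x$, and then \eqref{eq:K}. Including its coefficient, the term has norm at most
$$C_r^k\,\alpha^2N^{-1}L^{r+1}D^{-r}\le C_r^kL^{r+1}D^{-r}\,\Gamma.$$
There are at most $4^{q_0}$ such terms. For $k\ge3$, take $r=0$. For $k=2$ we have $q=k$, so $L=1$ and $r$ is arbitrary. This proves \eqref{eq:goal}. \qed

\end{document}
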